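# Preselection Bandits by Counting Choices

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof that the minimax regret of the restricted Preselection Bandit problem of Bengs and Hüllermeier (2020) is of order $\sqrt{nT}$, up to a factor $\sqrt{\log T}$. Their lower bound follows, for the full range of parameters and with an explicit constant, from two instances and one likelihood ratio. No result from information theory is needed. Their matching upper bound does not hold as stated for their algorithm TRCB, and we give a counterexample. We then prove that bound, with a better dependence on the model parameters, for a plain optimistic algorithm.

## 1. Introduction

In the Preselection Bandit (Pre-Bandit) problem, an agent repeatedly offers $l$ out of $n$ arms to a selector, who picks one of them according to the Plackett-Luce (PL) model. The agent sees only this choice, and wants the chosen arm to have a high latent utility. The problem is due to Bengs and Hüllermeier (2020), henceforth BH.

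The central result of BH is that the worst-case regret over $T$ rounds is at least of order $\sqrt{nT}$ for every preselection size $l\le n/4$ (their Theorem 4.1). They accompany it with an upper bound of order $\sqrt{nT\log T}$ (their Theorem 5.1).

The delicate point is that $l$ does not appear in the rate. The known proof of the lower bound measures the information about an arm by the number of times it is *offered*, and must then recover a factor $1/l$ from estimates of individual choice probabilities. We count how often the arm is *chosen* instead. There are $T$ choices in total whatever $l$ is, so there is no factor to recover. Together with symmetry, this reduces the proof to about half a page. The same count drives the upper bound, which we prove for a different algorithm because it fails for TRCB.

Section 2 describes earlier work and what we take from it, and Section 3 fixes the notation. The lower bound is stated in Section 4. Section 5 presents the algorithm and the counterexample, and Section 6 concludes. Complete proofs are in the supplementary material.

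## 2. Related Work

The closest work is the lower bound of Chen and Wang (2018) for *MNL-Bandits*, which BH adapt to their setting. The argument averages over all $\binom nl$ instances with $l$ strong arms and regroups the sum over instances with $l-1$ strong arms. It then applies the inequalities of Pinsker, Hölder and Jensen, the chain rule for the Kullback-Leibler divergence, and a $\chi^2$ bound that is evaluated case by case. Recent lower bounds for related models still use this averaging scheme (Chen et al., 2026; Cesa-Bianchi and Papini, 2026).

We keep the hard instances of these proofs and the idea of comparing $l$ with $l-1$ strong arms. The averaging is replaced by a random relabeling of the arms, a known device (see Simchowitz et al., 2017). All the divergence estimates are replaced by Lemma A.1, which is read off from the exact PL likelihood ratio. Stating a change of measure for $[0,1]$-valued statistics follows Garivier et al. (2019). The pointwise inequality in the proof of that lemma is a case of the standard Fenchel-Young inequality.

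Our algorithm also builds on existing ideas. Optimism relative to a reference item is used for MNL-Bandits by Agrawal et al. (2019) and by Saha and Gaillard (2024), whose analysis also converts offers into choices. There the revenues are known, and a no-choice option is always available as the reference. Here the reference takes up one of the $l$ places and has to be learned. We draw it from the previous phase of a doubling schedule, as in the *Doubler* algorithm of Ailon et al. (2014) for dueling bandits. The pairwise confidence intervals are those of Saha and Gopalan (2019). The use of relative scores, the Lipschitz continuity of the utility, and the fact that optimal subsets contain a best arm all appear in BH. We prove the versions we need.

## 3. Preliminaries

The arms are $[n]=\{1,\dots,n\}$, and $\mathbb A_l$ denotes the family of their $l$-element subsets. Under the PL model with scores $\theta\in(0,\infty)^n$, the selector picks arm $i$ from an offered set $S\ni i$ with probability $\theta_i/\sum_{j\in S}\theta_j$.

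Fix a minimal score $\theta_{min}\in(0,1)$ and a degree of preciseness $\gamma\in(0,\infty)$. Write
$$a=\theta_{min},\qquad p=1/\gamma,\qquad \Theta=\{\theta\in[a,1]^n:\ \max_i\theta_i=1\}.$$
The latent utility of arm $i$ is $\theta_i^p$. Logarithms are natural.

## 4. The Pre-Bandit Problem

### 4.1. Regret Definition

In round $t$, a possibly randomized algorithm uses its past observations to offer $S_t\in\mathbb A_l$, and observes the choice $i_t\in S_t$. For a score vector $x$, the expected utility of the choice from $S$ is
$$U(S;x)=\frac{\sum_{i\in S}x_i^{1+p}}{\sum_{i\in S}x_i}.$$
For the true scores we write $U(S)=U(S;\theta)$, and $S^*$ denotes a maximizer over $\mathbb A_l$. The cumulative regret is
$$\mathcal R(T)=\sum_{t=1}^T\big(U(S^*)-U(S_t)\big).$$

### 4.2. Lower Bound

**Theorem 4.1.** *Let $l\le n/4$, $T\ge n$ and $\gamma\in(0,\infty)$, and put $\kappa=\min\{1/2,\,1-\theta_{min}\}$. Every algorithm satisfies*
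$$\sup_{\theta\in\Theta}\mathbb E_\theta\,\mathcal R(T)\ \ge\ \frac{\kappa}{9}\,\min\{1,1/\gamma\}\,\sqrt{nT}.$$

*Remark 1.* This is Theorem 4.1 of BH. Their statement says "for any $\theta$", but their proof bounds the supremum, which must be the intended meaning since equal scores give zero regret. BH take $\theta_{min}$ to be small, and our constant is $1/18$ whenever $\theta_{min}\le1/2$. Any valid constant has to vanish as $\theta_{min}\to1$, because $\mathcal R(T)\le(1-a^p)T$.

## 5. Algorithms

### 5.1. Anchored Optimism

The following algorithm keeps one arm $J$, the *anchor*, in every preselection of a phase, and is optimistic about the scores relative to $J$. It does not need to know $T$.

> **Algorithm 1.** Start with $J=1$. Phase $k=0,1,2,\dots$ consists of the rounds $2^k\le t<2^{k+1}$. In round $t$:
>
> 1. Among the earlier rounds of the current phase, let $w_i$ count those in which $i$ was chosen. Let $m_i$ count those in which $i$ was offered and either $i$ or $J$ was chosen.
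> 2. Let $B_t$ be the box of all $x\in[a,1/a]^n$ with $x_J=1$ and
> $$\Big|w_i-m_i\frac{x_i}{1+x_i}\Big|\le\sqrt{m_i\log(nt)}\qquad\text{for all }i\ne J.$$
> 3. Let $(S_t,x^t)$ maximize $U(S;x)$ over $x\in B_t$ and $S\in\mathbb A_l$ with $J\in S$. Offer $S_t$, and record a *leader* $K_t\in\arg\max_{i\in S_t}x_i^t$. If $B_t$ is empty, offer any $l$-set containing $J$ and put $K_t=J$.
>
> At the end of a phase, draw one of its rounds $s$ uniformly at random and set $J\leftarrow K_s$.

**Theorem 5.1.** *For $2\le l\le n<T$ and $\gamma\in(0,\infty)$, Algorithm 1 satisfies*
$$\sup_{\theta\in\Theta}\mathbb E_\theta\,\mathcal R(T)\ \le\ \frac{730}{\gamma\,\theta_{min}^{5+1/\gamma}}\,\sqrt{nT\log T}.$$

*Remark 2.* Up to an absolute constant, the factor in Theorem 5.1 of BH is $p\max\{a^{1-p},a^{p-1}\}\,a^{-6-2\gamma}$. This is at least $a^{-2\gamma}$ times our factor $p\,a^{-5-p}$. Hence Algorithm 1 attains their bound for all parameter values.

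*Remark 3.* Step 3 does not require enumerating subsets. We have $U(S;x)\ge u$ exactly when $\sum_{i\in S}x_i(x_i^p-u)\ge0$. Each summand is convex, so it is largest at an endpoint of its interval. A level $u$ can therefore be tested by sorting, and the optimal level located by bisection.

### 5.2. The TRCB Algorithm

Let $w_{i,j}$ count the rounds in which $i$ was chosen while $j$ was offered. In each round, TRCB takes a reference arm $J$ maximizing $\#\{j\ne i:w_{i,j}\ge w_{j,i}\}$ over $i$, with arbitrary tie-breaking. It sets $x_J=1$, and for $i\neq J$ it obtains $x_i$ by clipping $\hat O_{i,J}+C_{shrink}\beta_i$ to $[a,1/a]$. It then offers a maximizer of $U(\cdot\,;x)$ over $\mathbb A_l$. The estimate $\hat O_{i,J}$ starts at $1$ and changes only when $i$ and $J$ are offered together.

The $\beta_i$ are independent and uniform on symmetric intervals of length proportional to $(w_{i,J}+w_{J,i})^{-1/2}$. This leaves $\beta_i$ undefined when the count is zero. We allow any convention under which the $\beta_i$ remain independent and are positive with probability at least $1/2$. Examples are $\pm\infty$ with a fair sign, or treating a zero count as one.

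**Proposition 5.2.** *Let $l=2$, $\gamma=1$, $\theta_{min}=1/2$ and $\theta=(1,\frac12,\dots,\frac12)$, and break ties for $J$ by the smallest index. For every $C_{shrink}>0$ and every $T\le2^{n-2}/n$, TRCB has $\mathbb E_\theta\mathcal R(T)\ge T/6$.*

Taking $T=n^2$ and $n\to\infty$ rules out a bound $C\sqrt{nT\log T}$ with $C$ independent of $n$. The cause is that TRCB need not offer $J$. The counts $w_{i,J}+w_{J,i}$ then do not grow, whereas Lemma B.4 of BH needs them to.

## 6. Conclusion

Counting choices explains why the rate of the restricted Pre-Bandit problem does not depend on the preselection size, and it gives short proofs in both directions. The lower bound argument also covers preselections of flexible size (Remark 4). We have not treated the gap-dependent bounds of BH for that variant, nor tried to remove the factor $\sqrt{\log T}$.

---

# Supplementary Material

## A. Proof of Theorem 4.1

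Raising the score of an arm is hard to notice unless that arm is chosen often.

**Lemma A.1.** *Let $\theta'$ arise from $\theta\in(0,\infty)^n$ by multiplying the score of one arm by $1+\varepsilon$, where $\varepsilon>0$. Let $W$ be the number of times this arm is chosen in $T$ rounds. For every algorithm and every $[0,1]$-valued function $Z$ of the history $(S_1,i_1,\dots,S_T,i_T)$,*
$$\mathbb E_{\theta'}Z\ \ge\ (\log2)\,\mathbb E_\theta Z-\frac{\varepsilon^2}{2}\,\mathbb E_\theta W.$$

*Proof.* Let $q_t$ be the probability under $\theta$ that the arm is chosen from $S_t$, with $q_t=0$ if it is not offered. Thus $\mathbb E_\theta\sum_tq_t=\mathbb E_\theta W$. The algorithm contributes the same factors to the probability of a history under $\theta'$ and under $\theta$, so the ratio of these probabilities is
$$L=\frac{(1+\varepsilon)^W}{\prod_{t}(1+\varepsilon q_t)}.$$
Hence $\mathbb E_\theta[-\log L]\le(\varepsilon-\log(1+\varepsilon))\,\mathbb E_\theta W\le\frac{\varepsilon^2}{2}\mathbb E_\theta W$. Moreover,
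$$ZL+(L-1-\log L)\ \ge\ Z\log 2,$$
because both sides are affine in $Z$, and the cases $Z=0$ and $Z=1$ are $\log y\le y-1$ at $y=L$ and $y=2L$. Take expectations under $\theta$, using $\mathbb E_\theta[ZL]=\mathbb E_{\theta'}Z$ and $\mathbb E_\theta L=1$. ∎

*Proof of Theorem 4.1.* Relabel the arms by a uniformly random permutation before running the algorithm. Since $\Theta$ is closed under permutations, this does not increase the worst-case expected regret. We may therefore assume that arms with equal scores are exchangeable in the history.

Let $\varepsilon=\kappa\sqrt{n/T}\le\kappa$ and $b=1/(1+\varepsilon)$, so that $b\ge\max\{2/3,a\}$. Consider
$$\theta=(\underbrace{1,\dots,1}_{l-1},b,b,\dots,b),\qquad \theta'=(\underbrace{1,\dots,1}_{l-1},1,b,\dots,b)\in\Theta .$$
Let $W$ count the choices of arm $l$, and let $Z$ be the fraction of rounds in which arm $l$ is not offered.

Under $\theta$, arm $l$ is one of $n-l+1\ge3n/4\ge3l$ exchangeable arms, which share at most $T$ choices and $lT$ offers. Therefore $\mathbb E_\theta W\le4T/(3n)$ and $\mathbb E_\theta Z\ge2/3$. Lemma A.1 gives
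$$\mathbb E_{\theta'}Z\ \ge\ \tfrac23\log2-\tfrac23\kappa^2\ \ge\ \tfrac14 .$$

Under $\theta'$, a preselection that omits $k$ of the arms $1,\dots,l$ has regret
$$(1-b^p)\,\frac{kb}{l-k+kb}\ \ge\ (1-b^p)\,b\,\frac kl .$$
These $l$ arms are exchangeable, so each is omitted in at least $T/4$ rounds in expectation. Also $1-b^p\ge\min\{1,p\}(1-b)$, by $b^p\le b$ if $p\ge1$ and by Bernoulli's inequality if $p\le1$. Since $1-b=\varepsilon b$,
$$\mathbb E_{\theta'}\mathcal R(T)\ \ge\ \min\{1,p\}\,\varepsilon b^2\,\frac T4\ \ge\ \frac\kappa9\min\{1,p\}\sqrt{nT}.\qquad∎$$

*Remark 4.* The same bound holds for $T\ge n\ge2$ if any nonempty subset may be offered. Use the two instances with $l=1$, and take $Z=1-W/T$. Then $\mathbb E_\theta W=T/n$, so Lemma A.1, which makes no use of the set sizes, gives $\mathbb E_{\theta'}Z\ge\frac12\log2-\frac18\ge\frac15$. The expected regret under $\theta'$ is $(1-b^p)\,T\,\mathbb E_{\theta'}Z\ge\frac{2\kappa}{15}\min\{1,p\}\sqrt{nT}$. This improves Theorem 4.2(i) of BH by a factor $\sqrt n$.

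## B. Proof of Theorem 5.1

### B.1. Notation

Fix $\theta\in\Theta$ and put $\Lambda=2p\,a^{-p-2}$. The utilities of any two sets differ by at most $1-a^p\le p\log(1/a)\le\Lambda$. Let
$$V(j)=\max\{U(S):\ S\in\mathbb A_l,\ j\in S\}$$
be the best utility available with anchor $j$.

In a round $t$ with anchor $J$, let $o=\theta/\theta_J\in[a,1/a]^n$ be the vector of true relative scores. Define the error
$$e_t=\frac\Lambda l\sum_{i\in S_t}|x_i^t-o_i|\quad\text{if }o\in B_t,\qquad e_t=\Lambda\quad\text{otherwise}.$$

### B.2. Outline of the proof

The first lemma says that $e_t$ controls both the present preselection and the quality of the leader as a future anchor. The second sums the errors.

**Lemma B.1.** *In every round, $V(J)-U(S_t)\le e_t$ and $U(S^*)-V(K_t)\le e_t$.*

**Lemma B.2.** $\displaystyle\sum_{t=1}^T\mathbb E\,e_t\le\Lambda(1+\log T)+84\,\Lambda a^{-3}\sqrt{nT\log(nT)}.$

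*Proof of Theorem 5.1.* Split the regret of round $t$ into $V(J)-U(S_t)$, which is at most $e_t$, and the cost $U(S^*)-V(J)$ of the anchor. In the single round of phase $0$, this cost is at most $\Lambda$.

Phase $k+1$ is at most twice as long as phase $k$, and its anchor is the leader of a uniformly random round of phase $k$. By Lemma B.1, the expected total cost of that anchor is at most $2\sum_{s\in\text{phase }k}\mathbb E\,e_s$. With Lemma B.2,
$$\mathbb E\,\mathcal R(T)\le\Lambda+3\sum_{t=1}^T\mathbb E\,e_t\le\Lambda(4+3\log T)+252\,\Lambda a^{-3}\sqrt{nT\log(nT)}.$$
Since $\log(nT)\le2\log T$ and $4+3\log T\le7\sqrt{nT\log T}$, this is at most $365\,\Lambda a^{-3}\sqrt{nT\log T}$. ∎

### B.3. Proofs of the lemmas

*Proof of Lemma B.1.* Regard $U$ as a symmetric function of $l$ scores. It has two properties.

(i) *Replacing one score by a number $y$ larger than all $l$ scores strictly increases $U$.* If $u$ is the old value, then $\sum_ix_i(x_i^p-u)=0$ and $y^p>u$. For the replaced score $x_j$ we have $y(y^p-u)>x_j(y^p-u)>x_j(x_j^p-u)$. The sum thus becomes positive, which means that the new value exceeds $u$.

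(ii) *On $[a,1/a]^l$ we have $|\partial_iU|\le\Lambda/l$.* Both $x_i^p$ and $U$ lie in $[a^p,a^{-p}]$, an interval of length at most $2p\,a^{-p}\log(1/a)$. Therefore
$$|\partial_iU|=\frac{|p\,x_i^p+x_i^p-U|}{\sum_jx_j}\le\frac{p\,a^{-p}\,(1+2\log(1/a))}{al}\le\frac\Lambda l .$$

The lemma is trivial if $o\notin B_t$, so let $o\in B_t$. As $U(\cdot\,;\theta)=\theta_J^p\,U(\cdot\,;o)$ and $\theta_J\le1$, it suffices to prove both bounds with utilities evaluated at $o$.

For every $S\in\mathbb A_l$ containing $J$, step 3 and (ii) give
$$U(S;o)\le U(S_t;x^t)\le U(S_t;o)+e_t,$$
which is the first bound.

By (i), $S^*$ contains an arm $i^*$ with $\theta_{i^*}=1$. We claim that $o_{i^*}\le x^t_{K_t}$. Otherwise, change the coordinate $i^*$ of $x^t$ to $o_{i^*}$, which keeps the vector in the box $B_t$. If $i^*\notin S_t$, also exchange a member of $S_t\setminus\{J\}$ for $i^*$. By (i), this feasible pair has a larger value than $(S_t,x^t)$, a contradiction. Thus
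$$0\le o_{i^*}-o_{K_t}\le x^t_{K_t}-o_{K_t}.$$
If $K_t\in S^*$, then $V(K_t)=U(S^*)$. If not, replacing $i^*$ by $K_t$ in $S^*$ loses at most $\frac\Lambda l(o_{i^*}-o_{K_t})\le e_t$ by (ii). This is the second bound. ∎

*Proof of Lemma B.2.* We use Hoeffding's lemma (Hoeffding, 1963): a Bernoulli variable $X$ with mean $\pi$ satisfies $\mathbb E\,e^{\lambda(X-\pi)}\le e^{\lambda^2/8}$ for all real $\lambda$.

*Rounds with $o\notin B_t$.* Condition on the past at the start of the phase, including $J$. Fix $i\ne J$ and let $\pi=o_i/(1+o_i)$. Since $J$ is always offered, whenever $m_i$ increases, $w_i$ increases with conditional probability $\pi$. Hence
$$\exp\big(\lambda(w_i-\pi m_i)-\lambda^2m_i/8\big)$$
is a supermartingale during the phase, starting at $1$. For $m\ge1$, Markov's inequality with $\lambda=\pm4\sqrt{\log(nt)/m}$ shows that in round $t$
$$\mathbb P\Big(m_i=m,\ |w_i-\pi m|>\sqrt{m\log(nt)}\Big)\le\frac{2}{(nt)^2}.$$
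The constraint in step 2 is vacuous for $m_i=0$. A union bound over $i$ and $m<t$ gives $\mathbb P(o\notin B_t)\le1/t$. These rounds therefore contribute at most $\Lambda(1+\log T)$.

*Rounds with $o\in B_t$.* For $i\ne J$, the definition of $B_t$ and $w_i\le m_i$ imply
$$\frac{|x_i^t-o_i|}{(1+x_i^t)(1+o_i)}=\Big|\frac{x_i^t}{1+x_i^t}-\frac{o_i}{1+o_i}\Big|\le\min\Big\{1,\,2\sqrt{\frac{\log(nt)}{m_i}}\Big\}\le3\sqrt{\frac{\log(nT)}{1+w_i}}.$$
The denominator on the left is at most $4a^{-2}$, and $x_J^t=o_J$. Each offered arm is chosen with probability at least $a/l$, so
$$\mathbb E\big[e_t1_{\{o\in B_t\}}\big]\le12\,\Lambda a^{-3}\sqrt{\log(nT)}\ \mathbb E\,(1+w_{i_t})^{-1/2},$$
where the counters are taken at the start of round $t$.

If arm $i$ is chosen $c_i$ times in phase $k$, then $\sum_ic_i\le2^k$. By the Cauchy-Schwarz inequality,
$$\sum_{t\in\text{phase }k}(1+w_{i_t})^{-1/2}=\sum_{i=1}^n\sum_{j=1}^{c_i}j^{-1/2}\le2\sum_{i=1}^n\sqrt{c_i}\le2\sqrt{n2^k}.$$
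Summing over all $k$ with $2^k\le T$ gives at most $7\sqrt{nT}$, and the lemma follows. ∎

## C. Proof of Proposition 5.2

As long as arm $1$ has not been offered, $w_{1,j}=w_{j,1}=0$ for all $j$. Arm $1$ then attains the largest possible count $n-1$ in the rule for $J$, so $J=1$. All estimates $\hat O_{i,1}$ still equal $1$. Hence, for $i\ne1$, we have $x_i>1$ exactly when $\beta_i>0$. Except with conditional probability at most $n2^{1-n}$, this happens for at least two arms.

In that case no pair $\{1,j\}$ is offered. Indeed, choose $k\notin\{1,j\}$ with $x_k>1$. The function $y\mapsto(x_j^2+y^2)/(x_j+y)$ has derivative
$$\frac{y^2+2x_jy-x_j^2}{(x_j+y)^2},$$
which is positive for $y\ge1$ because $x_j\le2$. Thus $U(\{k,j\};x)>U(\{1,j\};x)$.

Consequently, with probability at least $1-Tn2^{1-n}\ge1/2$, arm $1$ is never offered in $T$ rounds. On this event every round has regret $\frac56-\frac12=\frac13$. ∎
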